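# A Short Proof that Spectral Embeddings Converge to Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Bengio, Delalleau, Le Roux, Paiement, Vincent and Ouimet that the Nyström formula consistently estimates the eigenfunctions of a kernel operator. The kernel is bounded and symmetric, and may be indefinite, discontinuous and data-dependent. We use the true eigenfunctions as test vectors for the Gram matrix. They show that no empirical eigenvalue is asymptotically too small in magnitude. Since the sum of the squared eigenvalues has the right limit, none is too large either. An orthogonal decomposition and the Cauchy–Schwarz inequality then give the convergence of the eigenfunctions. No earlier result on spectral convergence is used. The proof also shows that one hypothesis of the original theorem, the convergence of the Gram matrix eigen-decomposition, can be dropped.

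## 1 Introduction

Spectral methods such as kernel PCA, multi-dimensional scaling and spectral clustering represent $m$ examples by a few eigenvectors of an $m\times m$ similarity matrix. The Nyström formula (Baker, 1977; Williams and Seeger, 2000) extends each eigenvector to a function, so that new points can be represented too. For this representation to describe the underlying distribution, it should have a limit as the sample grows.

The main theorem of (Bengio et al., 2004), their Proposition 2, identifies that limit. We call it the *consistency theorem*. For a fixed bounded kernel, it says that the Nyström function attached to a simple non-zero eigenvalue converges almost surely, up to sign, to an eigenfunction of an integral operator. The convergence holds at each point and in mean square. The conclusion extends to data-dependent kernels $k_m$ tending uniformly to a kernel $k$, provided the eigen-decomposition of the Gram matrix of $k_m$ approaches that of $k$.

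We prove both cases together, without this last proviso. Section 2 computes the limits of a few sample averages, and section 3 deduces the theorem (proposition 3). Section 4 gives two by-products.

### 1.1 Earlier Proofs and Borrowed Ideas

The original proof rests on two substantial results: the convergence of empirical spectra (Koltchinskii and Giné, 2000), and that of empirical spectral projections over Glivenko–Cantelli classes (Koltchinskii, 1998). A shortened proof of the first, in a Markov chain setting, appears in (Adamczak and Bednorz, 2015). It treats finite-rank kernels, truncates a general kernel, and controls the remainder with the law of large numbers for U-statistics and the Hoffman–Wielandt inequality. This allows unbounded kernels, but the eigenvectors still have to be dealt with.

Other proofs place the empirical and limiting operators on a common function space and apply operator perturbation theory. The simplest that we know (Rosasco, Belkin and De Vito, 2010) uses concentration of operators on a reproducing kernel Hilbert space, and requires positive semi-definiteness or smoothness. In (von Luxburg, Belkin and Bousquet, 2008) the kernel is continuous on a compact space, and the tool is compact convergence of operators. Continuity is relaxed to an integrated condition in (Dias, 2026), using covering arguments and Riesz projections. None of these three covers all bounded symmetric kernels. For finite indefinite matrices, quantitative bounds on Nyström eigenvectors are obtained in (Bhattacharjee, Musco and Rutkowski, 2026), by splitting the spectrum into large and small parts.

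The proof below needs no truncation, no U-statistics, no common function space and no perturbation theory for operators. Its individual ideas are old:

- Combining Rayleigh–Ritz bounds with a known sum of squared eigenvalues, to get bounds in the opposite direction, goes back to (Trefftz, 1933); see also (Fichera, 1967).
- The near-orthonormality of sampled eigenfunctions, and the use of empirical Hilbert–Schmidt norms, come from (Koltchinskii and Giné, 2000).
- Eq. 11 below is the simplest case of the residual bound of (Davis and Kahan, 1970).
- Eq. 2 and the bounds on eigenfunctions in eq. 4 also appear in (Bengio et al., 2004).

Our contribution is to observe that Trefftz's device applies to the random Gram matrix, and that the whole theorem then follows in a few lines. We have not seen this argument elsewhere.

### 1.2 Notation

Let $x_1,x_2,\ldots$ be i.i.d. with law $p$ on a measurable space $\mathcal X$. Let $k$ be a bounded symmetric measurable kernel. Let $k_m$ be a symmetric kernel that may depend on the data, measurable jointly in the data and its two arguments. Our only further assumption is that

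$$\sup_{x,y}|k_m(x,y)-k(x,y)|\le\varepsilon_m,\qquad \varepsilon_m\to0\ \text{ almost surely.}\tag{1}$$

A fixed kernel is the case $\varepsilon_m=0$. Choose $c>\sup|k|$, so that almost surely $|k_m|\le c$ for large $m$. Define

$$Lf(x)=\int k(x,y)f(y)\,dp(y),\qquad L_mf(x)=\frac1m\sum_{j=1}^m k_m(x,x_j)f(x_j),$$

and let $\langle f,g\rangle_m=\frac1m\sum_{i=1}^m f(x_i)g(x_i)$, with norm $\|\cdot\|_m$. When using this inner product, we identify a function with its vector of sample values in $\mathbb R^m$. On these vectors $L_m$ acts as the symmetric matrix $K/m$, where $K_{ij}=k_m(x_i,x_j)$.

The operator $L$ is self-adjoint and Hilbert–Schmidt on $L^2(p)$. We list its positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and its negative eigenvalues as $\lambda_{-1}\le\lambda_{-2}\le\cdots$, with multiplicity, padding a finite list with zeros. The non-zero $\lambda_r$ have orthonormal eigenfunctions $f_r$. We take the versions for which $Lf_r=\lambda_rf_r$ holds at every point.

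The eigenvalues $\lambda_{r,m}$ of $K/m$ are listed in the same way. The non-zero ones have eigenvectors $v_r=(v_{r,1},\ldots,v_{r,m})$, orthonormal in the Euclidean sense, and the **Nyström estimator** is

$$f_{r,m}(x)=\frac{1}{\sqrt m\,\lambda_{r,m}}\sum_{j=1}^m v_{r,j}\,k_m(x,x_j).$$

Setting $x=x_i$ gives $f_{r,m}(x_i)=\sqrt m\,v_{r,i}$. The $f_{r,m}$ are therefore orthonormal for $\langle\cdot,\cdot\rangle_m$, and their definition reads

$$L_mf_{r,m}=\lambda_{r,m}f_{r,m}\quad\text{on all of }\mathcal X.\tag{2}$$

Once $|k_m|\le c$, Cauchy–Schwarz gives, for any $g$,

$$\sup_x|L_mg(x)|\le c\,\|g\|_m.\tag{3}$$

This inequality and its analogue for $L$ show that eigenfunctions are bounded:

$$|f_{r,m}|\le c/|\lambda_{r,m}|,\qquad |f_r|\le c/|\lambda_r|.\tag{4}$$

Besides basic measure theory and the strong law of large numbers, we use three textbook facts.

- *Sum of squares.* We have $\sum_r\lambda_r^2=\iint k^2\,dp\,dp$ and $\sum_r\lambda_{r,m}^2=m^{-2}\sum_{i,j}K_{ij}^2$.
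- *Min-max principle.* The $r$-th largest eigenvalue of a symmetric matrix is at least the minimum of its Rayleigh quotient on any $r$-dimensional subspace.
- *Hoeffding's inequality* (Hoeffding, 1963). A sum $S$ of at most $m$ independent centered variables in $[-1,1]$ satisfies $P(|S|>mt)\le2e^{-mt^2/2}$ for $t>0$.

## 2 Sample Averages for Data-Dependent Kernels

We first check that the sampled $f_r$ are nearly orthonormal and nearly eigenvectors, and that the sum of squares converges.

**Proposition 1** *Fix $x\in\mathcal X$. Almost surely, for all $r,s$ with $\lambda_r,\lambda_s\neq0$,*

$$\langle f_r,f_s\rangle_m\to\delta_{rs},\tag{5}$$

$$L_mf_r(x)\to\lambda_rf_r(x),\tag{6}$$

$$\max_{i\le m}|L_mf_r(x_i)-\lambda_rf_r(x_i)|\to0,\tag{7}$$

*and*

$$\sum_t\lambda_{t,m}^2\to\sum_t\lambda_t^2.\tag{8}$$

**Proof**

For large $m$, replacing $k_m$ by $k$ changes $L_mf_r$ by at most $\varepsilon_m\sup|f_r|$, and changes $m^{-2}\sum K_{ij}^2$ by at most $2c\varepsilon_m$. We may thus take $k_m=k$. Eqs. 5 and 6 are then instances of the strong law.

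We claim that for any bounded measurable $h$, almost surely,

$$\max_{i\le m}\left|\frac1m\sum_{j=1}^mh(x_i,x_j)-\int h(x_i,y)\,dp(y)\right|\to0.\tag{9}$$

Subtracting the integral from $h$ and rescaling, we may assume that $\int h(\cdot,y)\,dp(y)=0$ and $|h|\le1$. Given $x_i$, the terms with $j\ne i$ are independent and centered. By Hoeffding's inequality and a union bound, the maximum exceeds $t+1/m$ with probability at most $2me^{-mt^2/2}$. This is summable in $m$ for every $t>0$, so the Borel–Cantelli lemma proves the claim.

Taking $h(z,y)=k(z,y)f_r(y)$ gives eq. 7. Taking $h=k^2$ and applying the strong law gives eq. 8:

$$\frac1{m^2}\sum_{i,j}k(x_i,x_j)^2=\frac1m\sum_i\int k(x_i,y)^2\,dp(y)+o(1)\to\iint k^2\,dp\,dp.$$

There are countably many $r,s$, so all these limits hold on one event of probability 1. $\square$

## 3 Convergence of the Nyström Estimators

We now work on the event of probability 1 where eqs. 1, 5, 7 and 8 hold.

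### 3.1 From Averages to Eigenvalues

**Proposition 2** *Almost surely, $\lambda_{r,m}\to\lambda_r$ for every $r\in\mathbb Z\setminus\{0\}$.*

**Proof**

Suppose $\lambda_r>0$, and let $u=\sum_{s=1}^r\alpha_sf_s$ with $\sum_s\alpha_s^2=1$. By eqs. 5 and 7, uniformly in $\alpha$,

$$\|u\|_m^2=1+o(1),\qquad \langle u,L_mu\rangle_m=\sum_{s=1}^r\lambda_s\alpha_s^2+o(1)\ge\lambda_r-o(1).$$

For large $m$ these vectors thus span an $r$-dimensional subspace of $\mathbb R^m$, and the min-max principle gives $\liminf_m\lambda_{r,m}\ge\lambda_r$. Negating the kernels handles $\lambda_r<0$. Hence

$$\liminf_m\lambda_{r,m}^2\ge\lambda_r^2\quad\text{for every }r,\tag{10}$$

the case $\lambda_r=0$ being trivial. By eq. 8, Fatou's lemma for series, and eq. 10,

$$\limsup_m\lambda_{r,m}^2=\sum_s\lambda_s^2-\liminf_m\sum_{s\ne r}\lambda_{s,m}^2\le\sum_s\lambda_s^2-\sum_{s\ne r}\lambda_s^2=\lambda_r^2.$$

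So $\lambda_{r,m}^2\to\lambda_r^2$. By our indexing, $\lambda_{r,m}$ and $\lambda_r$ never have opposite signs, and the result follows. $\square$

**Discussion**

Test vectors readily produce the eigenvalues one expects. The difficulty in the theorem is to exclude additional ones, which would shift the indices or close a spectral gap. Here they are excluded because the expected eigenvalues already account for the whole sum of squares.

### 3.2 From Eigenvalues to Eigenfunctions

**Proposition 3 (the consistency theorem)** *Assume eq. 1, and let $\lambda_r$ be a non-zero eigenvalue of $L$ of multiplicity 1. Almost surely, $f_{r,m}$ is defined for all large $m$. Choose its sign so that $\langle f_r,f_{r,m}\rangle_m\ge0$. Then:*

*(a) for each $x\in\mathcal X$, $f_{r,m}(x)\to f_r(x)$ almost surely;*

*(b) $\int(f_{r,m}-f_r)^2\,dp\to0$ almost surely;*

*(c) $\max_{i\le m}|\sqrt m\,v_{r,i}-f_r(x_i)|\to0$ almost surely.*

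**Proof**

Negating the kernels if necessary, assume $r>0$. By proposition 2, $\lambda_{r,m}\to\lambda_r>0$, so $f_{r,m}$ is eventually defined. Each of the other $m-1$ eigenvalues of $K/m$ is at most $\lambda_{r+1,m}$ or, if $r>1$, at least $\lambda_{r-1,m}$. These bounds tend to $\lambda_{r+1}<\lambda_r$ and $\lambda_{r-1}>\lambda_r$. For some $\gamma>0$ and all large $m$, the other eigenvalues are therefore at distance at least $\gamma$ from $\lambda_r$.

In $\mathbb R^m$, write $f_r=a_mf_{r,m}+g_m$, with $a_m\ge0$ and $g_m$ orthogonal to $f_{r,m}$. Expanding in an orthonormal eigenbasis of $K/m$ and using eq. 7, we get

$$\gamma\,\|g_m\|_m\le\|L_mf_r-\lambda_rf_r\|_m\to0.\tag{11}$$

Then $a_m^2=\|f_r\|_m^2-\|g_m\|_m^2\to1$ by eq. 5, so $\|f_{r,m}-f_r\|_m\to0$. Eqs. 2 and 3 carry this from the sample to the whole space:

$$\sup_x|\lambda_{r,m}f_{r,m}(x)-L_mf_r(x)|\le c\,\|f_{r,m}-f_r\|_m\to0.\tag{12}$$

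Since $\lambda_{r,m}\to\lambda_r\neq0$ and $f_r$ is bounded, eqs. 12 and 6 give (a), and eqs. 12 and 7 give (c).

By Fubini's theorem, almost surely eq. 6 holds for $p$-almost every $x$, and then $f_{r,m}\to f_r$ $p$-almost everywhere. Eq. 4 and dominated convergence give (b). $\square$

**Discussion**

The proof in (Bengio et al., 2004) concludes that $|f_{r,m}|\to|f_r|$, at each point and in $L^2(p)$. Parts (a) and (b) imply both statements, and show that one choice of sign serves for all $x$. Part (c) adds that the embedding of the training set converges uniformly over its points.

A footnote to the original theorem allows convergence in probability. If $\varepsilon_m\to0$ only in probability, then (a), (b) and (c) hold in probability, with eigenvectors chosen measurably and set to zero when undefined. Indeed, every subsequence has a further subsequence along which $\varepsilon_m\to0$ almost surely, and the proofs above apply along it without change.

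As in the original proof, the null set in (a) may depend on $x$. This dependence disappears if $\mathcal X=\mathbb R^n$ and $k$ is continuous in each argument. In that case $f_r=Lf_r/\lambda_r$ is continuous, by dominated convergence. Almost surely, the sample averages of all bounded continuous functions converge to their expectations (Varadarajan, 1958). Applied to the functions $k(x,\cdot)f_r$, this gives eq. 6, and hence (a), for all $x$ on a single event.

## 4 Repeated Eigenvalues and Reconstruction Error

The proof of the consistency theorem is complete. The same argument also handles repeated eigenvalues, where an orthogonal matrix replaces the sign. It further shows that the reconstruction error, which converges in probability by Proposition 3 of (Bengio et al., 2004), converges almost surely.

**Proposition 4** *Assume eq. 1.*

*(i) Let $\lambda\ne0$ be an eigenvalue of $L$, and let $J=\{s:\lambda_s=\lambda\}$. There are orthogonal matrices $Q=(Q_{ts})_{t,s\in J}$, depending on $m$ and the data, such that for each $t\in J$ the function $F_{t,m}=\sum_{s\in J}Q_{ts}f_{s,m}$ converges to $f_t$ in the three senses of proposition 3.*

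*(ii) For any finite set $J$ of indices of non-zero eigenvalues of $L$, almost surely,*

$$\frac1{m^2}\sum_{i,j}\Big(K_{ij}-\sum_{r\in J}\lambda_{r,m}f_{r,m}(x_i)f_{r,m}(x_j)\Big)^2\to\iint\Big(k(x,y)-\sum_{r\in J}\lambda_rf_r(x)f_r(y)\Big)^2dp(x)\,dp(y).$$

**Proof**

(i) By proposition 2, the eigenvalues of $K/m$ not indexed by $J$ eventually stay a fixed distance from $\lambda$. Put $A_{ts}=\langle f_t,f_{s,m}\rangle_m$ for $t,s\in J$. As in eq. 11, $\|f_t-\sum_sA_{ts}f_{s,m}\|_m\to0$, so $AA^T\to I$ by eq. 5. For large $m$, the matrix $Q=(AA^T)^{-1/2}A$ is orthogonal, and $Q-A\to0$. Thus $\|F_{t,m}-f_t\|_m\to0$. By eqs. 2, 3 and 4,

$$\lambda F_{t,m}-L_mf_t=L_m(F_{t,m}-f_t)+\sum_{s\in J}Q_{ts}(\lambda-\lambda_{s,m})f_{s,m}$$

tends to 0 uniformly on $\mathcal X$. This replaces eq. 12, and the proof ends as before.

(ii) By orthonormality, the two sides equal $\sum_{r\notin J}\lambda_{r,m}^2$ and $\sum_{r\notin J}\lambda_r^2$. Apply eq. 8 and proposition 2. $\square$

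## 5 Conclusion

The consistency of the Nyström formula comes from two properties of the Gram matrix: the sampled eigenfunctions are nearly orthonormal approximate eigenvectors, and the mean of its squared entries has the right limit. Both properties concern sample averages. This is why positivity and continuity play no role, and why a uniformly convergent data-dependent kernel needs no separate treatment.

Two questions lie outside both the original theorem and this proof:

1. Eq. 1 has to be checked for each algorithm. We do not claim it for the neighborhood-based kernels of Isomap or Locally Linear Embedding.
2. Fatou's lemma gives no explicit sample size beyond which the gap $\gamma$ is present. Finite-sample guarantees require a quantitative replacement for that step.
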